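\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\brho}{\overline{\rho}}
\newcommand{\bF}{\overline{F}}
\newcommand{\rML}{\rho_{\mathrm{ML}}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Validity of Bayesian and maximum likelihood error bars\\ at low-rank quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Six and Rouchon obtained a formula for the Bayesian variance of an observable at a rank-deficient quantum state by sharpening a fixed likelihood. We determine when it holds for sampled data: $N$ independent outcomes of one measurement with an arbitrary outcome space, in fixed dimension $d$, with a continuous positive prior density. For an informationally complete measurement, the formula is asymptotically correct for all observables if and only if the Fisher information is infinite towards every pure state in the kernel of the true state. The Bayesian and maximum likelihood error bars then have at least nominal asymptotic coverage, for each observable whose predicted variance is non-zero. The criterion fails at almost every pure state for a finite measurement. It holds at every pure state for Haar-random local bases.

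For analytic measurements whose Fisher information is finite outside a compact set of outcomes, we obtain a Gaussian--Poisson limit law for the posterior at every state. In the informationally complete case, the convergence exponents are given by integrability thresholds, which we compute for ideal homodyne detection at every pure state. Finally, for every measurement and every $N$, the Bayesian error bar becomes a confidence interval after multiplication by a factor of order $d^2$. This order is optimal.
\end{abstract}

\section{Introduction}

In quantum state tomography, a $d\times d$ density matrix $\rho$ is estimated from $N$ outcomes, and the expectation $\Tr(\rho A)$ of an observable $A$ is reported with an error bar. Natural candidates are the Bayesian mean $I_A(N)$ and the square root of the Bayesian variance $V_A(N)$. Both are computed from Laplace integrals over the convex set $\DD$ of density matrices. Since the states of interest often have low rank, these integrals concentrate near singular boundary points of $\DD$.

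Six and Rouchon~\cite{SR} treated a log-likelihood $Nf$, with $f$ fixed and maximal at $\brho$. Assuming informational completeness and strict complementarity, they proved that
\begin{equation}\label{eq:SR}
N\,V_A(N)\longrightarrow \Tr\big(A_\parallel\,\bF^{-1}(A_\parallel)\big).
\end{equation}
Here $A_\parallel$ is the component of $A$ tangent to the states having the rank of $\brho$, and $\bF$ is a Fisher information corrected by a curvature term. The same expression, evaluated at the maximum likelihood (MaxLike) estimate, supplies the confidence intervals of~\cite{Six}. However, a sampled log-likelihood is not of the form $Nf$, and its fluctuations matter at the scale of the posterior. This leaves two questions: when does~\eqref{eq:SR} hold for sampled data, and do the error bars cover the true value?

When the Fisher information is finite and non-degenerate, the MaxLike estimate at a boundary point is asymptotically a projected Gaussian~\cite{SBK}, and the posterior is a truncated Gaussian~\cite{BG,Brunel}. Failures of MaxLike confidence ellipsoids at pure states are reported in~\cite{Riem}. With continuous outcomes, the density produced by a pure state often has zeros, and the Fisher information can be infinite. Then neither these results nor singular learning theory~\cite{Watanabe}, which needs an analytic Kullback--Leibler divergence, apply.

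Two computations for the uniform measurement are the closest precursors of our criterion. Ferrie and Blume-Kohout~\cite{FBK} met a logarithmic correction to the usual rate. Zhu~\cite{Zhu} found that the asymptotic mean square error tends, near a pure state, to that of the pure-state model. In statistics, stable limits are known for a single mixture weight at the boundary~\cite{BMX}, and Gaussian--Poisson limit experiments are studied abstractly in~\cite{JMS}. Confidence regions valid for every $N$ are built in~\cite{CR,BK}, with thresholds that grow like $\log N$.

This paper has two parts. Section~\ref{sec:laplace} concerns Laplace integrals of products of random affine functions on a convex set. We bound them for every $N$ without any regularity assumption (theorem~\ref{thm:finite}), and find their limit law under a subanalyticity assumption (theorem~\ref{thm:limit}). We borrow the use of the square root of the likelihood from Ibragimov and Has'minskii~\cite{IH}, and the Hellinger modulus from Donoho and Liu~\cite{DL}.

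Section~\ref{sec:tomo} turns to tomography, always with independent outcomes of one measurement and a continuous positive prior density. The main result, theorem~\ref{thm:main}, gives a necessary and sufficient condition for~\eqref{eq:SR}, for every informationally complete measurement. Under that condition it also justifies the intervals of~\cite{Six} whenever $A_\parallel\ne0$. Theorem~\ref{thm:rates} gives, for analytic measurements, the scale of the error bar of every observable. This includes those with $A_\parallel=0$, such as the fidelity to a pure true state. For ideal homodyne detection of a number state with at least two photons, the exponent of the fidelity is $2/3$.

\section{Laplace integrals with a random phase}\label{sec:laplace}

Let $\CC\subset\R^n$ be compact and convex, with non-empty interior and $0\in\CC$. The origin represents the true parameter and may lie on the boundary. Let $S$ be an integrable random vector such that
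\[
1+x\cdot S\ge0\ \text{ a.s.},\qquad \E(x\cdot S)\le0\qquad (x\in\CC).
\]
Take independent copies $S_1,\dots,S_N$ and a continuous function $g>0$ on $\CC$. Set
\[
L(x)=\prod_{i=1}^N(1+x\cdot S_i),\qquad
\pi(\mathrm dx)=\frac{g(x)L(x)\dd x}{\int_\CC gL},\qquad \kappa=\frac{\max g}{\min g}.
\]
The function $L$ is log-concave and $L(0)=1$. Let $M_u$ and $V_u$ be the mean and variance of $u\cdot x$ under $\pi$. Their natural scale is
\[
\delta_N(u)=\max\{|u\cdot x| : x\in\CC,\ Nh(x)\le1\},\qquad h(x)=1-\E\sqrt{1+x\cdot S}.
\]
With $r=\sqrt{1+x\cdot S}$ we have
\begin{equation}\label{eq:h}
2h(x)=\E(1-r)^2+\E(1-r^2),
\end{equation}
and both terms are non-negative. Since $h$ is convex and $h(0)=0$, we have $h(x/t)\le h(x)/t$ for $t\ge1$. Moreover
\begin{equation}\label{eq:moments}
\E\, L(x)^{1/2}\le e^{-Nh(x)},\qquad \E\, L(x/2)^{-1}\le e^{2Nh(x)}.
\end{equation}
The second bound follows from~\eqref{eq:h} and $2/(1+r^2)\le1+(1-r^2)/2+(1-r)^2$.

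\begin{lem}\label{lem:tail}
There is an absolute constant $c_0\ge1$ such that, for all $N\ge1$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\[
\max_\CC L\le e^m\quad\text{and}\quad \int_\CC e^{Nh/2}L\le e^m\int_\CC L,
\qquad\text{where } m=c_0\big(n+\log(1/\alpha)\big).
\]
\end{lem}

\begin{proof}
Let $K=\{x\in\CC: Nh(x)\le n\}$. It has positive volume $|K|$, and $\{Nh\le 2t\}\subset\max(1,2t/n)K$. Therefore
\[
\int_\CC e^{-Nh/2}=\int_0^\infty e^{-t}\,|\{Nh\le2t\}|\dd t\le\big(1+(2/n)^nn!\big)|K|\le3|K|.
\]
By~\eqref{eq:moments}, the variables
\[
X_1=\frac1{|K|}\int_\CC e^{Nh/2}L^{1/2},\qquad X_2=\frac1{|K|}\int_K\frac{\mathrm dx}{L(x/2)}
\]
satisfy $\E X_1\le3$ and $\E X_2\le e^{2n}$. For $y\in\CC$, log-concavity and Jensen's inequality give
\[
4^nX_1\ge\frac1{|K|}\int_KL(y/2+x/4)^{1/2}\dd x
\ge\frac{L(y)^{1/4}}{|K|}\int_KL(x/2)^{1/4}\dd x\ge L(y)^{1/4}X_2^{-1/4}.
\]
Hence $\max L\le4^{4n}X_1^4X_2$. Also $\int L\ge2^{-n}|K|/X_2$ and $\int e^{Nh/2}L\le(\max L)^{1/2}|K|X_1$. Markov's inequality for $X_1$ and $X_2$ concludes.
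\end{proof}

The next lemma is a usual contraction argument for log-concave densities.

\begin{lem}\label{lem:contract}
Let $y\in\CC$ satisfy $L(y)\ge e^{-t}\max L$, and put $s=1/(2n+2t)$. The image of $\pi$ under $x\mapsto(1-s)x+sy$ is at most $2\kappa\pi$. Moreover, for every $u$,
\[
|u\cdot y-M_u|\le\sqrt{8\kappa}\,(n+t)\sqrt{V_u}.
\]
\end{lem}

\begin{proof}
For $x'=(1-s)x+sy$ we have $L(x')\ge L(x)^{1-s}L(y)^s\ge e^{-st}L(x)$. The Jacobian is $(1-s)^n$, and $(1-s)^ne^{-st}\ge1/2$. This proves the first claim. The mean of $u\cdot x'-M_u$ under $\pi$ is $s(u\cdot y-M_u)$, and its mean square is at most $2\kappa V_u$. This proves the second.
\end{proof}

\begin{thm}\label{thm:finite}
There is an absolute constant $c_1$ with the following property. Let $N\ge1$, $\alpha\in(0,1)$ and $\beta=c_1\sqrt\kappa\,(n+\log(1/\alpha))$.
\begin{itemize}
\item[(i)] With probability at least $1-\alpha$, all $u$ satisfy $|M_u|\le\beta\sqrt{V_u}$ and $\sqrt{V_u}\le\beta\delta_N(u)$.
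\item[(ii)] For each $u$, we have $\sqrt{V_u}\ge\delta_N(u)/\beta$ with probability at least $1-\alpha$.
\end{itemize}
\end{thm}

\begin{proof}
On the event of lemma~\ref{lem:tail}, lemma~\ref{lem:contract} with $y=0$ and $t=m$ gives the first bound. Under the density $L/\int L$, the probability of $Nh>2m+2t$ is at most $e^{-t}$. Since $|u\cdot x|\le\delta_N(u)\max(1,Nh(x))$, we get $V_u\le\kappa(2m+3)^2\delta_N(u)^2$.

For (ii), let $x$ attain $\delta_N(u)$. By~\eqref{eq:moments}, $L(x/2)\ge\alpha e^{-2}/2$ with probability at least $1-\alpha/2$. Use lemma~\ref{lem:tail} at level $\alpha/2$, and add the bounds of lemma~\ref{lem:contract} at $y=0$ and $y=x/2$.
\end{proof}

A limit law requires some regularity. Call $S$ \emph{tame} if its law is a sum $\mu_0+\mu_1$ of positive measures of the following kinds:
\begin{itemize}
\item $\mu_0$ has a finite second moment;
\item $\mu_1$ is a finite sum of images, under globally subanalytic maps, of measures with globally subanalytic Lebesgue densities.
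\end{itemize}
Below, \emph{definable} means definable in the o-minimal structure $\R_{\mathrm{an,exp}}$. We use three facts. A bounded definable function of a real variable $N$ has a limit as $N\to\infty$, and a definable family of non-empty sets has a definable selection~\cite{vdDM}. Convergent parameter integrals of globally subanalytic functions are definable~\cite{CLR}.

The symbols $\lesssim$ and $\asymp$ hide constants independent of $N$ and of the running variables. We write $s^\flat=s/(1+|s|^2)$.

\begin{thm}\label{thm:limit}
Assume that $\CC$ is semialgebraic and $S$ is tame. There are invertible matrices $D_N$ converging to a matrix $D_\infty$, and a closed convex set $\CC_\infty$ with non-empty interior, such that
\begin{equation}\label{eq:limit}
\frac1{|\det D_N|}\int_\CC\varphi(D_N^{-1}x)\,g(x)L(x)\dd x\longrightarrow
\int_{\CC_\infty}\varphi(y)\,g(D_\infty y)\,e^{\Lambda(y)}\dd y
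\end{equation}
in law, jointly for any finitely many continuous $\varphi$ of polynomial growth. The random function $\Lambda$ is finite and concave in the interior of $\CC_\infty$, and has the form
\begin{equation}\label{eq:Lambda}
\Lambda(y)=y\cdot\Big(b+\zeta+\int s^\flat\dd(\mathcal P-\Pi)\Big)-\tfrac12\,y\cdot\Sigma y
+\sum_{s\in\mathcal P}\big(\log(1+y\cdot s)-y\cdot s^\flat\big).
\end{equation}
Here $b$ is constant, $\zeta$ is centred Gaussian with covariance $\Sigma$, and $\mathcal P$ is an independent Poisson process on $\R^n\setminus\{0\}$ whose intensity $\Pi$ integrates $\min(1,|s|^2)$.
\end{thm}

\begin{proof}
\emph{Scaling.} Put $\chi(t)=\sqrt{1+t^2}-1$, $J=\int ss^T\dd\mu_0$ and
\[
\tilde h(x)=-\E(x\cdot S)+x\cdot Jx+\int\chi(x\cdot s)\dd\mu_1(s).
\]
This function is convex and definable, and $\tilde h\asymp h$ on $\CC$ by~\eqref{eq:h}. Indeed, $\chi(t)\asymp(\sqrt{1+t}-1)^2$ for $t\ge-1$, and $\int\chi(x\cdot s)\dd\mu_0\asymp x\cdot Jx$ for bounded $x$. For the lower bound in the last relation, restrict $\mu_0$ to a ball so large that its second moment matrix has the same kernel as $J$.

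Choose definably a matrix $D_N$ with columns in $\{x\in\CC:N\tilde h(x)\le1\}$ and with maximal $|\det D_N|$. By Cramer's rule, this set lies in $D_N[-1,1]^n$. By convexity it follows that, for some $c>0$,
\begin{equation}\label{eq:scale}
\delta_N(u)\asymp|D_N^Tu|,\qquad Nh(D_Ny)\ge c|y|-1\quad\text{for }y\in\CC_N:=D_N^{-1}\CC .
\end{equation}
The bounded definable functions $D_N$ and $\operatorname{dist}(y,\CC_N)$ converge. Let $\CC_\infty$ be the set of $y$ for which the second limit is zero. It is closed and convex, and it contains the standard simplex. By convexity, each compact subset of its interior lies in $\CC_N$ for large $N$.

\emph{The phase.} Let $\mu_{0,N}$ and $\mu_{1,N}$ be the images of $N\mu_0$ and $N\mu_1$ under $D_N^T$, and let $\mu_N$ be their sum. By the choice of the columns, the quantities
\[
ND_N^T\E S,\qquad ND_N^TJD_N,\qquad \int\min(|s|,|s|^2)\dd\mu_{1,N}
\]
are bounded. The first two are definable, so they converge. As $\mu_0$ is carried by the range of $J$, we have $|D_N^Ts|\lesssim N^{-1/2}|s|$ for $\mu_0$-almost every $s$. Dominated convergence gives
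\begin{equation}\label{eq:lindeberg}
\int|s|^2\min(1,|s|)\dd\mu_{0,N}\to0 .
\end{equation}
The integral $\int(s-s^\flat)\dd\mu_{1,N}$ is bounded and definable. Hence $\int s^\flat\dd\mu_N$ has a limit $b$.

Transport the measure $|s|^2(1+|s|^2)^{-1}\mu_{1,N}$ to $[0,1]\times\mathbb S^{n-1}$ by $s\mapsto(|s|/(1+|s|),s/|s|)$. All moments of the resulting measures are bounded and definable, so these measures converge weakly. The limit has no mass at radius $1$, because $\mu_{1,N}(|s|>t)\lesssim1/t$ for $t\ge1$. Its part at radii in $(0,1)$ defines $|s|^2(1+|s|^2)^{-1}\Pi$. Let $\Sigma$ be the sum of $\lim ND_N^TJD_N$ and of the second moment matrix of its part at radius $0$.

Take interior points $y_1,\dots,y_l$ of $\CC_\infty$. For some $\eta>0$, all $(1+\eta)y_j$ eventually lie in $\CC_N$. Thus $1+y_j\cdot s\ge\eta/(1+\eta)$ on the supports of $\mu_N$ and $\Pi$. For real $t_j$, put
\[
v=\sum_jt_jy_j,\qquad e(s)=\exp\Big(i\sum_jt_j\log(1+y_j\cdot s)\Big)-1-iv\cdot s^\flat .
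\]
The function $e$ is bounded and continuous on the set where these lower bounds hold. Near zero it equals $-\frac12(v\cdot s)^2-\frac i2\sum_jt_j(y_j\cdot s)^2+O(|s|^3)$. By the weak convergence above and~\eqref{eq:lindeberg},
\begin{align*}
\E\exp\Big(i\sum_jt_j\log L(D_Ny_j)\Big)&=\Big(1+\frac1N\int(iv\cdot s^\flat+e)\dd\mu_N\Big)^N\\
&\to\exp\Big(iv\cdot b-\tfrac12v\cdot\Sigma v-\tfrac i2\sum_jt_j\,y_j\cdot\Sigma y_j+\int e\dd\Pi\Big).
\end{align*}
This is the characteristic function given by~\eqref{eq:Lambda}. The series in~\eqref{eq:Lambda} converges absolutely, since $\sum_{s\in\mathcal P}\min(1,|s|^2)<\infty$ almost surely.

For concave functions, convergence on a dense subset of an open convex set implies locally uniform convergence~\cite[theorem 10.8]{Rock}. By Skorokhod's representation on a countable dense set, $\log L(D_N\,\cdot)$ therefore converges in law to $\Lambda$, uniformly on compact subsets of the interior of $\CC_\infty$.

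\emph{The integral.} We have proved~\eqref{eq:limit} with $y$ restricted to such a compact set $K$. The remaining part is at most a constant times
\[
(\max L)^{1/2}\int_{\CC_N\setminus K}|\varphi(y)|\,L(D_Ny)^{1/2}\dd y .
\]
The first factor is bounded in probability by lemma~\ref{lem:tail}. By~\eqref{eq:moments} and~\eqref{eq:scale}, the expectation of the second has upper limit at most $\int_{\CC_\infty\setminus K}|\varphi|e^{1-c|y|}\dd y$. This tends to zero as $K$ exhausts the interior. The same bound without $K$ shows that the integrals of $|\varphi|$ are tight, so the limiting integral converges absolutely. This proves~\eqref{eq:limit}.
\end{proof}

\begin{cor}\label{cor:limit}
Under the assumptions of theorem~\ref{thm:limit}, let $u\ne0$ and $r_N=|D_N^Tu|$. Then $r_N\asymp\delta_N(u)$ is regularly varying, with an index $-a\in[-1,0]$. The pair $(M_u/r_N,\,V_u/r_N^2)$ converges in law, and the second coordinate of the limit is almost surely positive.
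\end{cor}

\begin{proof}
The unit vectors $D_N^Tu/r_N$ are definable, so they converge. Apply~\eqref{eq:limit} to polynomials of degree at most two. The limiting measure has a density, hence a non-singular covariance. Finally, $\delta_N(u)$ is non-increasing and $N\delta_N(u)$ is non-decreasing. So for each $t>0$ the definable function $r_{tN}/r_N$ has a finite positive limit. This gives regular variation~\cite{BGT}, with an index in $[-1,0]$.
\end{proof}

\section{Application to sampled tomographic data}\label{sec:tomo}

A measurement on $\mathbb C^d$, $d\ge2$, is described by a measure space $(\Omega,\nu)$ and matrices $Y(\omega)\ge0$ with $\int Y\dd\nu=I$. Every positive operator-valued measure has this form. It is \emph{informationally complete} if $\Tr(XY)=0$ almost everywhere implies $X=0$. Let $\brho$ be the true state. The outcomes $\omega_1,\dots,\omega_N$ are independent, with density $p=\Tr(\brho Y)$. Put
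\[
Z=Y/p,\qquad Z_i=Z(\omega_i),\qquad G=\int_{\{p=0\}}Y\dd\nu .
\]
Then $\E Z=I-G$ and $G\brho=0$. The prior has a continuous positive density on $\DD$, with ratio $\kappa$ between its extreme values. We write $I_A$ and $V_A$ for the posterior mean and variance of $\Tr(\rho A)$.

This is the setting of section~\ref{sec:laplace}, in dimension $d^2-1$. Here $x=\rho-\brho$ and $S$ is the traceless part of $Z$, so that $1+x\cdot S=\Tr(\rho Z)$. We regard $L$ and $h$ as functions of $\rho$. We have $2h(\rho)=H(\rho,\brho)^2$, where for non-negative matrices
\[
H(\sigma,\sigma')=\big\|\sqrt{\Tr(\sigma Y)}-\sqrt{\Tr(\sigma'Y)}\big\|_{L^2(\nu)} .
\]

\begin{cor}\label{cor:honest}
Let $\beta=c_1\sqrt\kappa\,(d^2-1+\log(1/\alpha))$. For every measurement, every $\brho$ and every $N$, with probability at least $1-\alpha$,
\[
|I_A-\Tr(\brho A)|\le\beta\sqrt{V_A}\le\beta^2\delta_N(A)\qquad\text{for all observables }A .
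\]
In the first inequality, $\beta$ cannot be replaced by $(d-1)^2$, even for the flat prior. Moreover, let $\eta\in(0,1)$. Any interval covering $\Tr(\rho A)$ with probability at least $1-\alpha$ at every state has length at least $\eta\delta_N(A)$ with probability at least $1-2\alpha-\sqrt{2\eta}$ at $\brho$.
\end{cor}

\begin{proof}
The first claim is theorem~\ref{thm:finite}(i).

For the second, use the effects $(I\pm B)/(4d-4)$, where $B$ runs over $e_1e_j^\dagger+e_je_1^\dagger$ and $i(e_1e_j^\dagger-e_je_1^\dagger)$, $j\ge2$. Take $\brho=A=e_1e_1^\dagger$. The likelihood depends only on $(\rho_{1j})_{j\ge2}$, whose posterior concentrates at zero. The section $\rho_{12}=\dots=\rho_{1d}=0$ meets the interior of $\DD$, so the posterior tends to the uniform law on this section. There $\rho_{11}$ has the law $\mathrm{Beta}(1,m)$ with $m=(d-1)^2$. Thus $|I_A-1|/\sqrt{V_A}\to\sqrt{m(m+2)}>m$ in probability.

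The last claim is Le Cam's two-point argument. If $x$ attains $\delta_N(A)$, then $Nh(\brho+\eta x)\le\eta$. The laws of the sample at $\brho$ and $\brho+\eta x$ are therefore within $\sqrt{2\eta}$ in total variation. So the interval contains the values at both states with the stated probability.
\end{proof}

Let $P$ be the orthogonal projector on the range of $\brho$, and $Q=I-P$. The tangent space at $\brho$ to the states of the same rank, and the orthogonal projection on it, are
\[
\TT=\{T=T^\dagger:\ \Tr T=0,\ QTQ=0\},\qquad A_\parallel=A-\frac{\Tr(AP)}{\Tr P}P-QAQ .
\]
In the block decomposition given by $P$ and $Q$, a Hermitian matrix close to $\brho$ can be written as
\begin{equation}\label{eq:schur}
\begin{bmatrix}R&B^\dagger\\ B&BR^{-1}B^\dagger+\xi\end{bmatrix}=\Psi\Psi^\dagger+\xi,\qquad
\Psi=\begin{bmatrix}R^{1/2}\\ BR^{-1/2}\end{bmatrix},
\end{equation}
where $\xi=Q\xi Q$. It is non-negative exactly when $\xi\ge0$. For such $\xi$, put
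\[
\Phi(\xi)=H(\brho+\xi,\brho)^2=\int\big(\sqrt{p+\Tr(\xi Y)}-\sqrt p\big)^2\dd\nu .
\]
The integrand shows that $\Phi$ is increasing for the matrix order, that $\sqrt\Phi$ is subadditive, and that $u\mapsto\Phi(uu^\dagger)$ is convex on $\ker\brho$. Together with the triangle inequality, it also gives
\begin{equation}\label{eq:Phi}
(\sqrt{1+\Tr\xi}-1)^2\le\Phi(\xi)\le\Tr\xi,\qquad t\Phi(\xi)\le\Phi(t\xi)\le t^2\Phi(\xi)\quad(t\ge1).
\end{equation}
In particular, $\mathcal B_N=\{u\in\ker\brho:N\Phi(uu^\dagger)\le1\}$ is the unit ball of a norm $\|\cdot\|_N$. The norm $\|\cdot\|$ and the product $\langle\cdot,\cdot\rangle$ on matrices are those of Frobenius.

\begin{lem}\label{lem:hell}
For an informationally complete measurement, $h(\rho)\asymp\|\rho-\brho\|^2+\Phi(Q\rho Q)$ on $\DD$.
\end{lem}

\begin{proof}
Completeness gives $\|\rho-\brho\|\lesssim\int|\Tr((\rho-\brho)Y)|\dd\nu\le2H(\rho,\brho)$. It is therefore enough to prove that $H(\rho,\brho+Q\rho Q)\lesssim\|\rho-\brho\|$ near $\brho$.

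Adding the same non-negative matrix to both arguments does not increase $H$. Since $\Tr(\Psi\Psi^\dagger Y)=\|Y^{1/2}\Psi\|^2$, we also have $H(\Psi\Psi^\dagger,\brho)\le\|\Psi-\overline\Psi\|$, where $\overline\Psi$ is the value of $\Psi$ at $\brho$. Write $\rho$ as in~\eqref{eq:schur} and pass through $\brho+\xi$. This gives
\[
H(\rho,\brho+Q\rho Q)\le\|\Psi-\overline\Psi\|+\sqrt{\Tr(BR^{-1}B^\dagger)}\lesssim\|\rho-\brho\|. \qedhere
\]
\end{proof}

Define symmetric operators on $\TT$ by
\[
\langle T,FT\rangle=\E\,[\Tr(TZ)]^2,\qquad\langle T,\Gamma T\rangle=2\Tr(GT\brho^+T),\qquad\bF=F+\Gamma,
\]
where $\brho^+$ is the pseudo-inverse. Since $\Tr(\brho Z)=1$ and $Z\ge0$, the block $PZP$ is bounded and $\|QZP\|^2\lesssim\Tr Z$. So $F$ is always finite. It is positive definite for a complete measurement, because $\Tr(TY)=0$ wherever $p=0$. The operator $\bF$ is the one of~\cite{SR}, computed for the expected log-likelihood. As $\E Z_\parallel=0$, the vector
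\[
\zeta_N=N^{-1/2}\sum_i(Z_i)_\parallel
\]
is asymptotically centred Gaussian with covariance $F$.

The error bar of~\cite{Six} is the same construction applied to the observed record. Let $\rML$ maximize $L$, and put $\widetilde Z_i=Z_i/\Tr(\rML Z_i)$ and $\widetilde G=NI-\sum_i\widetilde Z_i$. The optimality conditions are $\widetilde G\ge0$ and $\widetilde G\rML=0$~\cite[lemma 2]{SR}. The error bar $\sigma_A\in[0,\infty]$ is defined by
\[
\sigma_A^2=\sup_X\frac{[\Tr(AX)]^2}{\widetilde F(X)},\qquad
\widetilde F(X)=\sum_i[\Tr(X\widetilde Z_i)]^2+2\Tr(\widetilde GX\rML^+X),
\]
where $X$ runs over the tangent space at $\rML$ to the states of the same rank. Here and below, $0/0=0$ and $t/0=\infty$ for $t>0$.

\begin{thm}\label{thm:main}
Let the measurement be informationally complete. The convergence~\eqref{eq:SR} holds in probability for every observable $A$ if and only if
\begin{equation}\label{eq:crit}
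\int\frac{(u^\dagger Yu)^2}{\Tr(\brho Y)}\dd\nu=\infty\qquad\text{for every non-zero }u\in\ker\brho .
\end{equation}
If~\eqref{eq:crit} fails, then~\eqref{eq:SR} fails for Lebesgue-almost every $A$.

If~\eqref{eq:crit} holds, the posterior mean of $\rho$ and $\rML$ are both equal to
\begin{equation}\label{eq:linear}
\brho+N^{-1/2}\,\bF^{-1}\zeta_N+o_P(N^{-1/2}).
\end{equation}
In that case, let $A_\parallel\ne0$ and let $z_\alpha$ be the standard normal quantile of order $1-\alpha/2$. The intervals
\[
I_A\pm z_\alpha\sqrt{V_A}\qquad\text{and}\qquad\Tr(\rML A)\pm z_\alpha\sigma_A
\]
each cover $\Tr(\brho A)$ with a probability whose lower limit is at least $1-\alpha$. When $G=0$, the coverage of the first tends to $1-\alpha$.
\end{thm}

For a unit vector $u$, the integral in~\eqref{eq:crit} is one plus the Fisher information of the path $(1-\varepsilon)\brho+\varepsilon uu^\dagger$ at $\varepsilon=0$. When $G=0$, formula~\eqref{eq:linear} gives both estimators the Cram\'er--Rao covariance of the model of known rank, although neither uses the rank.

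\begin{proof}
\emph{Necessity.} Suppose the integral is finite for a unit vector $u\in\ker\brho$. Then $\Phi(\varepsilon uu^\dagger)\lesssim\varepsilon^2$, and lemma~\ref{lem:hell} gives $\delta_N(Q)\gtrsim N^{-1/2}$. By theorem~\ref{thm:finite}(ii), $NV_Q$ does not tend to zero, although $Q_\parallel=0$. So~\eqref{eq:SR} fails for $Q$.

Let $\mathcal A$ be the set of observables satisfying~\eqref{eq:SR}. Suppose that no non-zero quadratic form vanishes on $\mathcal A$. Then evaluation of quadratic forms at $Q$ is a finite linear combination of evaluations at points of $\mathcal A$. Both sides of~\eqref{eq:SR} are quadratic in $A$, so $Q\in\mathcal A$, a contradiction. Hence $\mathcal A$ lies in a quadric.

\emph{Size of the kernel block.} Assume~\eqref{eq:crit} from now on. As $\varepsilon\downarrow0$, the ratio $\Phi(\varepsilon uu^\dagger)/\varepsilon^2$ increases to infinity by monotone convergence. By Dini's theorem this is uniform over unit vectors of $\ker\brho$. Hence $\max_{\mathcal B_N}|u|^2=o(N^{-1/2})$.

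Choose a basis $(u_j)$ of $\ker\brho$ in $\mathcal B_N$ whose determinant has maximal modulus. Every $u\in\mathcal B_N$ has coordinates of modulus at most one, so $uu^\dagger\le d\sum_ju_ju_j^\dagger$. Fix $\tau\ge1$. If $N\Phi(\xi)\le\tau$, then by~\eqref{eq:Phi} each term in the spectral decomposition of $\xi/\tau$ is of the form $uu^\dagger$ with $u\in\mathcal B_N$. Thus all such $\xi$ have a deterministic majorant:
\begin{equation}\label{eq:envelope}
\xi\le\xi_N:=\tau d^2\sum_ju_ju_j^\dagger,\qquad N\Phi(\xi_N)=O(1),\qquad\|\xi_N\|=o(N^{-1/2}).
\end{equation}

\emph{Coordinates.} For $T\in\TT$, let $\sigma=\Psi\Psi^\dagger$ be the matrix whose blocks $R$ and $B$ are those of $\brho+N^{-1/2}T$. For bounded $T$,
\[
\sigma=\brho+N^{-1/2}T+N^{-1}W,\qquad W=QT\brho^+TQ+o(1).
\]
Put $\rho=(\sigma+\xi)/t$ with $t=\Tr(\sigma+\xi)$. The pair $(N^{-1/2}T,\xi)$ is a smooth chart of the trace-one matrices near $\brho$, in which $\DD$ is given by $\xi\ge0$. Let $\mathcal R_\tau$ be the product set
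\[
\|T\|\le\tau,\qquad\xi\ge0,\qquad N\Phi(\xi)\le\tau .
\]
By lemma~\ref{lem:hell}, it contains $\{Nh\le c\tau\}$ for large $N$, with $c>0$ independent of $\tau$. By~\eqref{eq:envelope}, uniformly on $\mathcal R_\tau$,
\[
\sqrt N(\rho-\brho)=T+o(1),\qquad N\log t=\Tr W+N\Tr\xi+o(1).
\]

\emph{Factorization of the likelihood.} With $a_i=\Tr(\sigma Z_i)-1$ and $b_i=\Tr(\xi Z_i)\ge0$,
\[
\log L=\sum_i\log(1+a_i+b_i)-N\log t .
\]
We have $|\sqrt{1+a_i}-1|\le(\Tr Z_i)^{1/2}\|\Psi-\overline\Psi\|$. Since $\Tr Z$ is integrable, $\max_{i\le N}\Tr Z_i=o(N)$ almost surely. So, for large $N$ and uniformly on $\mathcal R_\tau$, we have $|a_i|\lesssim(\Tr Z_i/N)^{1/2}$ and $\max_i|a_i|\to0$. It follows that
\begin{equation}\label{eq:cross}
\Big|\sum_i\log\frac{1+a_i+b_i}{(1+a_i)(1+b_i)}\Big|\lesssim\sum_i|a_i|\min(b_i,1)
\lesssim\frac1N\sum_i(\Tr Z_i)^{1/2}f_N(\omega_i),
\end{equation}
where $f_N=\sqrt N\min(\Tr(\xi_NZ),1)$.

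By~\eqref{eq:envelope}, $\E f_N^2\lesssim N\Phi(\xi_N)$ is bounded, and $f_N\to0$ pointwise. Therefore $f_N\to0$ weakly in $L^2(p\dd\nu)$. Since $(\Tr Z)^{1/2}$ belongs to this space, the expectation of the right side of~\eqref{eq:cross} tends to zero.

Next, $a_i=N^{-1/2}\Tr(TZ_i)+N^{-1}\Tr(WZ_i)$. The law of large numbers gives, uniformly in $\|T\|\le\tau$,
\[
\sum_ia_i-\Tr W=\langle\zeta_N,T\rangle-\Tr(GT\brho^+T)+o_P(1),\qquad
\sum_ia_i^2=\langle T,FT\rangle+o_P(1).
\]
The second relation uses $N^{-2}\sum_i(\Tr Z_i)^2\to0$. Expanding $\log(1+a_i)$, we obtain, uniformly on $\mathcal R_\tau$,
\begin{equation}\label{eq:split}
\log L=\langle\zeta_N,T\rangle-\tfrac12\langle T,\bF T\rangle+\Big[\sum_i\log(1+b_i)-N\Tr\xi\Big]+o_P(1).
\end{equation}
The bracket depends on $\xi$ only.

\emph{Bayesian mean and variance.} The prior density and the Jacobian of the chart are asymptotically constant on $\mathcal R_\tau$. By~\eqref{eq:split}, the posterior density of $T$ given $\mathcal R_\tau$ is $1+o_P(1)$ times the Gaussian density with mean $\bF^{-1}\zeta_N$ and covariance $\bF^{-1}$, conditioned on $\|T\|\le\tau$.

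By lemma~\ref{lem:tail}, $\int e^{Nh/2}\dd\pi=O_P(1)$. By lemma~\ref{lem:hell}, $N\|\rho-\brho\|^2\lesssim Nh$. So the complement of $\mathcal R_\tau$ contributes arbitrarily little, in probability, to the moments of order at most two of $\sqrt N(\rho-\brho)$ when $\tau$ is large. Letting $N\to\infty$ and then $\tau\to\infty$ proves~\eqref{eq:SR}, and~\eqref{eq:linear} for the posterior mean.

\emph{MaxLike estimate.} Apply lemma~\ref{lem:contract} at $\rML$, with $s=1/(2d^2-2)$. For large $\tau$, with probability close to one, there is a state $\rho$ such that both $\rho$ and $\rho'=(1-s)\rho+s\rML$ satisfy $Nh\le\tau$. We have $\rML\le\rho'/s$ and $s\|\rML-\brho\|\le\|\rho-\brho\|+\|\rho'-\brho\|$. Lemma~\ref{lem:hell} and~\eqref{eq:Phi} then give $Nh(\rML)=O_P(1)$.

So, after enlarging $\tau$, the coordinates $(T,\xi)$ of $\rML$ and the point $(\bF^{-1}\zeta_N,\xi)$ both lie in $\mathcal R_\tau$ with probability close to one. Comparing their likelihoods by~\eqref{eq:split} gives $T=\bF^{-1}\zeta_N+o_P(1)$.

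\emph{Coverage.} By~\eqref{eq:linear}, the errors of both estimates of $\Tr(\brho A)$, multiplied by $\sqrt N$, are asymptotically centred Gaussian with variance $v=\langle A_\parallel,\bF^{-1}F\bF^{-1}A_\parallel\rangle>0$. Since $\bF F^{-1}\bF=F+2\Gamma+\Gamma F^{-1}\Gamma$,
\[
v\le v':=\langle A_\parallel,(F+2\Gamma)^{-1}A_\parallel\rangle\le\langle A_\parallel,\bF^{-1}A_\parallel\rangle,
\]
with equalities when $G=0$. This settles the Bayesian interval. It remains to prove $N\sigma_A^2\ge v'-o_P(1)$.

Take $T=(F+2\Gamma)^{-1}A_\parallel$ and $K=(T-PTP/2)\brho^+$, so that $T=K\brho+\brho K^\dagger$. Put
\[
\widetilde K=K-\operatorname{Re}\Tr(K\rML)\,I,\qquad X=\widetilde K\rML+\rML\widetilde K^\dagger,\qquad
\widetilde W=\widetilde K\rML\widetilde K^\dagger .
\]
Then $X$ is tangent at $\rML$, whatever its rank. In probability, $X\to T$ and $\widetilde W\to K\brho K^\dagger$. From $\widetilde G\rML=0$ we get $\Tr(\widetilde GX\rML^+X)=\Tr(\widetilde G\widetilde W)\ge0$. Likewise $\Tr(GT\brho^+T)=\Tr(GK\brho K^\dagger)$.

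The Cauchy--Schwarz inequality gives $[\Tr(X\widetilde Z_i)]^2\le4\Tr(\widetilde W\widetilde Z_i)$. Fix $\ell$ and use this bound for the indices with $\Tr Z_i>\ell$. By the definition of $\widetilde G$,
\[
\widetilde F(X)\le\sum_{\Tr Z_i\le\ell}[\Tr(X\widetilde Z_i)]^2
+4\Tr\Big(\widetilde W\Big(NI-\sum_{\Tr Z_i\le\ell}\widetilde Z_i\Big)\Big).
\]
For the remaining indices, $\widetilde Z_i-Z_i\to0$ uniformly, in probability. Divide by $N$, let $N\to\infty$, and then let $\ell\to\infty$. We find
\[
\widetilde F(X)/N\le\langle T,(F+2\Gamma)T\rangle+o_P(1)=v'+o_P(1).
\]
Since $\Tr(AX)\to v'$, the required bound follows.
\end{proof}

\begin{cor}\label{cor:examples}
(i) For an informationally complete measurement with finitely many outcomes, \eqref{eq:crit} is equivalent to $\ker G=\operatorname{range}\brho$. It fails at almost every pure state.

(ii) Let $\mathbb C^d=\mathbb C^{d_1}\otimes\dots\otimes\mathbb C^{d_m}$ with $m\ge1$. Measure each factor of each copy in an independent Haar-random basis. Then $G=0$ and~\eqref{eq:crit} holds at every pure state.
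\end{cor}

\begin{proof}
In (i), the integral is finite exactly when $Gu=0$. Almost every pure state gives positive probability to all non-zero effects, and then $G=0$.

In (ii), $Y=d\,vv^\dagger$ with $v=v_1\otimes\dots\otimes v_m$, and $\nu$ is uniform on a product of projective spaces. This measurement is informationally complete. For $\brho=\psi\psi^\dagger$, consider the multilinear polynomials $\hat\psi=\psi^\dagger v$ and $\hat u=u^\dagger v$. The zero set of $\hat\psi$ is negligible, so $G=0$.

The function $|\hat\psi|^{-2}$ is not integrable near any zero of $\hat\psi$, as one sees on parallel complex lines. So if $\int|\hat u|^4|\hat\psi|^{-2}\dd\nu$ is finite, $\hat u$ vanishes wherever $\hat\psi$ does. Being multilinear, $\hat\psi$ is square-free, and it divides $\hat u$ by the Nullstellensatz. Both have degree $m$, so $u$ is a multiple of $\psi$. For $u\in\ker\brho$ this forces $u=0$.
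\end{proof}

The condition in (i) is the strict complementarity assumption of~\cite{SR}. We now look for the scale of $V_A$ in the cases that~\eqref{eq:SR} does not describe.

Call the measurement \emph{analytic at $\brho$} if $\Omega$ is a real-analytic manifold, $Y$ and the positive density of $\nu$ are analytic, and $\int_{\{p>0\}}\|Y\|^2/p\dd\nu$ converges outside some compact subset of $\Omega$. The last condition is automatic for compact $\Omega$. For non-zero $u\in\ker\brho$, put $q_u=u^\dagger Yu$ and
\[
\theta(u)=\sup\Big\{z\in(0,1):\int q_u^{1+z}p^{-z}\dd\nu<\infty\Big\},
\]
with $\theta(u)=0$ if this set is empty.

\begin{thm}\label{thm:rates}
Let the measurement be analytic at $\brho$. Then theorem~\ref{thm:limit} applies. For each non-scalar $A$ there is a regularly varying sequence $r_N=N^{-a(A)+o(1)}$, with $r_N\asymp\delta_N(A)$, such that
\[
\big((I_A-\Tr(\brho A))/r_N,\ V_A/r_N^2\big)
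\]
converges in law to a pair whose second coordinate is almost surely positive.

If the measurement is also informationally complete, the following hold.
\begin{itemize}
\item[(i)] The numbers $\theta(u)$ are rational, and the sets $\{\theta\ge z\}\cup\{0\}$ form a flag of subspaces of $\ker\brho$. Let $(e_i)$ be an orthonormal basis adapted to this flag, and $w_i=1/(1+\theta(e_i))$.
\item[(ii)] If $A_\parallel\ne0$, then $r_N\asymp N^{-1/2}$. If $A_\parallel=0$ and $A'=A-\Tr(\brho A)I$, then
\[
a(A)=\min\{(w_i+w_j)/2:\ e_i^\dagger A'e_j\ne0\}.
\]
\item[(iii)] If $0<\theta(u)<1$ for some $u$, then almost surely the limiting posterior is not a Gaussian restricted to a convex set.
\end{itemize}
\end{thm}

\begin{proof}
Cover the exceptional compact set by finitely many closed coordinate balls, and make them disjoint by taking differences. On the part of each piece where $p>0$, the outcome density and $Y/p$ are globally subanalytic. The other outcomes contribute a finite second moment. So $S$ is tame, and corollary~\ref{cor:limit} gives the first assertion. Assume now completeness.

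(i) By lemma~\ref{lem:hell} and~\eqref{eq:Phi}, $\mathcal B_N$ agrees up to constant dilations with the definable set
\[
\{u\in\ker\brho:\ |u|\le1,\ N\tilde h(uu^\dagger-|u|^2\brho)\le1\}.
\]
Select definably a basis of maximal determinant in this set, and let $E_N$ be the inverse of its matrix. Then $\|u\|_N\asymp|E_Nu|$, and $E_{2N}E_N^{-1}$ is bounded. The logarithms of the singular values of $E_N$, divided by $\log N$, are bounded and definable, so they converge.

We use the deterministic form of Oseledets' theorem~\cite[proposition 1.3]{Ruelle}. If the singular values of a product of uniformly bounded matrices have exponential growth rates, then every non-zero vector has a growth rate. Moreover, the flag defined by these rates carries the same rates and multiplicities as the singular values. Apply this along $N=2^j$. We get $\|u\|_N=N^{w(u)/2+o(1)}$, with $w(u)\in[1/2,1]$ by~\eqref{eq:Phi}.

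In an orthonormal basis adapted to the flag of $w$, the matrix $E_N\operatorname{diag}(N^{-w(e_i)/2})$ has columns of norm $N^{o(1)}$ and determinant of modulus $N^{o(1)}$. Its inverse therefore has norm $N^{o(1)}$. Uniformly in $u$,
\begin{equation}\label{eq:diag}
\|u\|_N^2=N^{o(1)}\sum_iN^{w(e_i)}|e_i^\dagger u|^2 .
\end{equation}

We identify $w$. The number $\varepsilon_N=\|u\|_N^{-2}$ solves $N\Phi(\varepsilon_Nuu^\dagger)=1$, so $\Phi(\varepsilon uu^\dagger)=\varepsilon^{1/w(u)+o(1)}$. For $0<z<1$, Tonelli's theorem gives
\[
\int_0^\infty\Phi(\varepsilon uu^\dagger)\,\varepsilon^{-2-z}\dd\varepsilon
=\int_0^\infty(\sqrt{1+t}-1)^2t^{-2-z}\dd t\ \int q_u^{1+z}p^{-z}\dd\nu .
\]
The first factor on the right is finite and positive. The left side converges if $1+z<1/w(u)$ and diverges if $1+z>1/w(u)$. Hence $w=1/(1+\theta)$.

If $Gu\ne0$, then $\theta(u)=0$. Otherwise, $q_u^{1+z}p^{-z}\le q_u+q_u^2/p$ is integrable outside a compact set. Over that set, resolution of singularities~\cite{Hironaka} turns $p$, $q_u$ and the Jacobian into monomials times units, in finitely many charts. Convergence then amounts to finitely many linear inequalities in $z$ with integer coefficients. So $\theta(u)$ is rational.

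(ii) Lemma~\ref{lem:hell} gives $\delta_N(A)\lesssim N^{-1/2}$. If $A_\parallel\ne0$, the state with coordinates $(T,\xi)=(A_\parallel,0)$ in the proof of theorem~\ref{thm:main} has $Nh=O(1)$ and gives the reverse bound. If $A_\parallel=0$, then $A'=QA'Q$ and $\Tr(A(\rho-\brho))=\Tr(A'Q\rho Q)$. Lemma~\ref{lem:hell}, the spectral decomposition of $Q\rho Q$ and polarization give
\[
\delta_N(A)\asymp\max_{u\in\mathcal B_N}|u^\dagger A'u|\asymp\max_{u,v\in\mathcal B_N}|u^\dagger A'v| .
\]
The formula follows from~\eqref{eq:diag}.

(iii) Take $|u|=1$ and $\theta=\theta(u)\in(0,1)$. The contribution of $\mu_1$ to the tail $f(t)=\mathbb P(q_u/p>t)$ is definable and monotone, hence regularly or rapidly varying. The contribution of $\mu_0$ is $O(t^{-2})$. By the definition of $\theta$, the tail $f$ is therefore regularly varying with index $-1-\theta$. Karamata's theorem~\cite{BGT} gives $\Phi(\varepsilon uu^\dagger)\asymp f(1/\varepsilon)$. So $\liminf_NNf(\eta/\varepsilon_N)\gtrsim\eta^{-1-\theta}$ for all $\eta>0$.

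The point $x_N=\varepsilon_N(uu^\dagger-\brho)$ satisfies $x_N\cdot S=\varepsilon_N(q_u/p-1)$, and $D_N^{-1}x_N$ is bounded by~\eqref{eq:scale}. It follows that $\Pi(|s|\ge c\eta)\gtrsim\eta^{-1-\theta}$. Thus $\Pi$ is infinite, and $\mathcal P$ is almost surely non-empty. The fourth derivative of $\Lambda$ in the direction of a point of $\mathcal P$ is strictly negative. Finally $D_\infty=0$ by completeness, so the prior factor in~\eqref{eq:limit} is constant.
\end{proof}

We compute the thresholds for ideal homodyne detection of states with fewer than $d$ photons. An outcome is a quadrature $x\in\R$ together with a uniform phase $t\in\R/2\pi\mathbb Z$. With the Hermite functions $\phi_n$,
\[
q_u=|\hat u|^2,\qquad\hat u(x,t)=\sum_{n=0}^{d-1}u_ne^{-int}\phi_n(x).
\]
This measurement is informationally complete~\cite{VR}, and $G=0$. It is analytic at every state, since $e^{x^2}p$ is a polynomial in $x$ whose leading coefficient is positive and independent of $t$.

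Let $\brho=\psi\psi^\dagger$ and $0\ne u\perp\psi$. At a real zero $(x_0,t_0)$ of $\hat\psi$, let $k$ and $l$ be the orders of vanishing of $\hat\psi(\cdot,t_0)$ and $\hat u(\cdot,t_0)$ at $x_0$. When $k$ is odd, the proof below shows that $\hat\psi(\cdot,t)$ has a unique complex zero $\gamma(t)$ that is analytic in $t$ with $\gamma(t_0)=x_0$. Let $j$ and $m$ be the orders of vanishing at $t_0$, possibly infinite, of $\operatorname{Im}\gamma(t)$ and $\hat u(\gamma(t),t)$.

\begin{thm}\label{thm:homodyne}
For ideal homodyne detection of a pure state and $0<z<1$, the integral defining $\theta(u)$ is finite if and only if the following hold at every real zero of $\hat\psi$:
\begin{align}
2z(k-l)&<2l+3,\label{eq:A}\\
z(k-1+2j-2m)&<2m+j+1\qquad\text{when $k$ is odd and $m<\infty$.}\label{eq:B}
\end{align}
For $j=\infty$, the inequality in~\eqref{eq:B} means $z<1/2$.
\end{thm}

\begin{proof}
The zero set is compact, so the question is local. Translate a zero to the origin. Give $x$ weight $1$ and $t$ weight $2$, and put $\lambda=(x^2+|t|)^{1/2}$.

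The function $\hat\psi$ solves the Schr\"odinger equation of the oscillator. Its Taylor part of lowest weight therefore solves the free equation, and is determined by its value at $t=0$. So this part is a non-zero multiple of
\[
e^{it\partial_x^2/2}x^k=x^{k\bmod2}\prod_c(x^2+ic^2t),
\]
where $c$ runs over the positive zeros of the Hermite polynomial $\mathit{He}_k$. The same holds for $\hat u$ with $l$. Each quadratic factor has modulus $\asymp\lambda^2$.

Thus $|\hat u|\lesssim\lambda^l$ near the origin, while $|\hat u|\asymp\lambda^l$ and $|\hat\psi|\asymp\lambda^k$ on $\{|t|\le x^2\}$. Since area scales like $\lambda^3$, condition~\eqref{eq:A} says that $\lambda^{2l(1+z)-2kz}$ is locally integrable. It is therefore necessary. For even $k$ it is sufficient, because then $|\hat\psi|\asymp\lambda^k$ on a full neighbourhood.

Let $k$ be odd and assume~\eqref{eq:A}. The analytic function $s^{-k}\hat\psi(sy,s^2)$ has a simple zero in $y$ at $(s,y)=(0,0)$. The implicit solution $y(s)$ is odd by uniqueness, so $\gamma(s^2)=sy(s)$ defines the analytic zero $\gamma$. Dividing by $x-\gamma(t)$ gives
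\[
|\hat\psi|\asymp\lambda^{k-1}|x-\gamma(t)|,\qquad
\hat u=\hat u(\gamma(t),t)+O\big(\lambda^{l-1}|x-\gamma(t)|\big),\qquad 2m\ge l .
\]
By~\eqref{eq:A}, the remainder belongs locally to $L^{2+2z}(|\hat\psi|^{-2z})$. So we may replace $\hat u$ by $\hat u(\gamma(t),t)$, which settles the case $m=\infty$. For $m<\infty$, the region $|t|\le x^2$ is again controlled by~\eqref{eq:A}. What remains is
\[
\int|t|^{2m(1+z)-z(k-1)}\int_{x^2\le|t|}|x-\gamma(t)|^{-2z}\dd x\dd t .
\]
If $j=\infty$ and $z\ge1/2$, the inner integral is infinite. If $j<\infty$ and $z>1/2$, it is $\asymp|t|^{j(1-2z)}$, and convergence is equivalent to~\eqref{eq:B}. In the other cases it is $O(|t|^{1/2-z}\log(1/|t|))$. Then convergence follows from~\eqref{eq:A} and $2m\ge l$, and~\eqref{eq:B} holds as well.
\end{proof}

\begin{cor}
Consider ideal homodyne detection of the number state with $n$ photons, $2\le n<d$. If $A_\parallel\ne0$, the coverage of $I_A\pm z_\alpha\sqrt{V_A}$ tends to $1-\alpha$. Every other non-scalar observable, in particular the fidelity, has exponent $a(A)=2/3$. The limiting posterior is almost surely not a truncated Gaussian.
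\end{cor}

\begin{proof}
The zeros of $\hat\psi$ are the lines $x=x_0$ with $\phi_n(x_0)=0$, on which $k=1$ and $j=\infty$. Since $n\ge2$, some $x_0$ is non-zero. By Schur's theorem~\cite{Schur}, each Hermite polynomial of degree at least two, divided by $x$ if it is odd, is irreducible over $\mathbb Q$ as a polynomial in $x^2$. Hence no other $\phi_{n'}$ vanishes at this $x_0$. So no non-zero $u\perp\psi$ has $\hat u$ identically zero on that line. Theorem~\ref{thm:homodyne} gives $\theta(u)=1/2$ for all such $u$, which also implies~\eqref{eq:crit}. Apply theorems~\ref{thm:main} and~\ref{thm:rates}.
\end{proof}

\section{Concluding remark}

For an informationally complete measurement, formula~\eqref{eq:SR} survives sampling exactly when the data force the weight on the kernel below $N^{-1/2}$. Impossible outcomes achieve this in the setting of~\cite{SR}, and zeros of a continuous density can achieve it too.

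The convergence can be slow. Take homodyne detection with $d=2$ and $\psi=(1,1)/\sqrt2$. The zeros of $\hat\psi$ are isolated and non-degenerate, so $\Phi(\varepsilon Q)\asymp\varepsilon^2\log(1/\varepsilon)$ and $NV_Q$ is of order $1/\log N$. The criterion is also sensitive to noise: it fails at every rank-deficient state if $Y\ge c\Tr(Y)I$ for some $c>0$. Corollary~\ref{cor:honest} remains valid in these situations. We have not treated adaptive measurements, unbounded priors such as the Bures prior, or limits in which $d$ grows with $N$.

\end{document}
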